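# A Short Proof of Universal Approximation for Conformalized Deep Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal regression gives informative prediction sets only when the underlying model is expressive. For SPICE, a method built on splines with neural parameters, Diamant et al. (2023) state a universal approximation theorem. They derive it from a density theorem for splines, a stability argument for moving knots, and Hornik's density theorem for networks. We give a one-page proof that uses none of these. The knots are frozen, which reduces the spline analysis to one inequality. The knot heights come from an induction on monomials: integrating a neuron in its bias and then differentiating in one weight multiplies it by a coordinate and replaces its activation by a finite difference. The proof needs only calculus and the Weierstrass theorem. It covers every spline degree, every encoder depth, and every continuous activation that is not a polynomial.

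**Table 1:** Routes to the theorem. The two middle rows treat only the network and must be combined with a spline argument.

| ROUTE | ACTIVATIONS (all continuous) | TOOLS |
|---|---|---|
| Diamant et al. (2023), via Hornik (1991) | bounded, non-constant | spline density, stability in the knots, Hahn–Banach, Riesz representation, Fourier transforms |
| Leshno et al. (1993); Pinkus (1999) | non-polynomial | ridge-function density, sequences of mollifiers, derivatives of all orders, Weierstrass |
| Chong (2020) | non-polynomial | generalized Wronskian and Vandermonde matrices, best polynomial approximation |
| This paper | non-polynomial | one integral, one first derivative, finite differences, Weierstrass |

## 1 INTRODUCTION

Conformal prediction turns any fitted model into prediction sets with guaranteed marginal coverage (Vovk et al., 2005). The size of those sets still depends on the model. When they are level sets of an estimated conditional density, it therefore matters which densities the estimator can reach.

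Diamant et al. (2023) address this question for their method, *Spline Prediction Intervals via Conformal Estimation* (SPICE). Their main theorem, Theorem 1 of their paper, says that unnormalized SPICE models uniformly approximate every continuous non-negative function on the unit cube. Here we prove that theorem from first principles, including the part that concerns neural networks.

### 1.1 Approximation Background

Write $\mathbb I=[0,1]$, and let $C(\mathbb I^m)$ be the space of continuous real functions on $\mathbb I^m$ with the uniform norm. We use one approximation theorem.

**Weierstrass theorem.** *A continuous real function on a finite product of compact intervals is a uniform limit of polynomials.*

For completeness, we recall the argument of Bernstein (1912). Rescale to $\mathbb I^m$. Given $g$ and $\eta>0$, uniform continuity and boundedness provide $M$ with $|g(u)-g(x)|\le\eta+M|u-x|^2$ for all $u,x$. Let $U$ have independent coordinates $\mathrm{Binomial}(k,x_j)/k$. Then $\mathbb E\,g(U)$ is a polynomial in $x$, and it lies within $\eta+Mm/(4k)$ of $g(x)$.

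### 1.2 Desiderata for a Proof

A proof should be *self-contained*. The theorem implies that the encoder's networks are dense (Remark 1), so quoting a density theorem for networks would leave out the main difficulty.

It should also be *uniform in the covariate*. Finding a good spline for each $x$ separately is not enough, because the network must be given a continuous target.

Finally, it should be *faithful to the architecture*. SPICE uses softmax knot gaps, softplus knot heights, truncation at zero, and a shared encoder. Its authors claim the theorem for one hidden layer, and their implementation has two layers with the unbounded GELU activation.

Our contributions are as follows:

- We prove density of networks by an induction on monomials, with no duality, mollifiers, higher derivatives, or reduction to one dimension.
- We replace spline density and stability in the knots by one inequality on a fixed grid.
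- We show that for GELU a single limit can replace the induction.

## 2 UNIVERSAL APPROXIMATION WITH FROZEN KNOTS

### 2.1 Overview

For $\varphi\colon\mathbb R\to\mathbb R$, put $\Delta_a\varphi(u)=\varphi(u+a)-\varphi(u)$. The proof rests on the identity

$$
\frac{\partial}{\partial w_j}\int_0^a\varphi(w\cdot x+b+s)\,ds \;=\; x_j\,\Delta_a\varphi(w\cdot x+b), \tag{1}
$$

which holds for every continuous $\varphi$. There are three steps:

1. A continuous non-polynomial function has a non-polynomial difference.
2. Identity (1) can therefore be applied repeatedly, gaining one factor $x_j$ each time. Setting $w=0$ yields every monomial.
3. On a fine fixed grid, accurate heights give an accurate spline.

### 2.2 The Model

Fix a continuous activation $\sigma\colon\mathbb R\to\mathbb R$, a depth $L\ge1$, and a degree $n\ge1$. An *encoder* $z(x)$ is a composition of $L$ layers, each an affine map followed by $\sigma$ in every coordinate. A *network* is a real affine function of $z(x)$. Any finite set of networks of depth $L$ can share one encoder, obtained by placing their encoders side by side.

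An unnormalized SPICE model with $K\ge2$ knots has three parts.

- **Positions.** The softmax of an affine function of $z(x)$ gives the gaps between knots $0=t_1<\dots<t_K=1$. Appendix B treats the variant with a minimum gap.
- **Heights.** The cell $[t_i,t_{i+1}]$ has nodes $t_i+j(t_{i+1}-t_i)/n$ for $j=0,\dots,n$. Each node has height $\rho(N(x))$, where $N$ is that node's network. The link $\rho$ is the softplus $u\mapsto\log(1+e^u)$ at knots and the identity at the other nodes.
- **Output.** On each cell, $\hat f(x,y)=\max\{P(x,y),0\}$, where $P(x,\cdot)$ is the polynomial of degree at most $n$ that interpolates the heights at the cell's nodes.

As in the original theorem, $K$ and the layer widths may depend on the target and the accuracy.

### 2.3 The Approximation Theorem

**Theorem 1.** *Fix integers $d>1$, $n\ge1$, $L\ge1$ and a continuous non-polynomial activation $\sigma$. For every continuous $f\colon\mathbb I^{d-1}\times\mathbb I\to[0,\infty)$ and every $\epsilon>0$, some unnormalized SPICE model $\hat f$ with this degree, depth and activation satisfies*

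$$
\sup_{(x,y)\in\mathbb I^d}|f(x,y)-\hat f(x,y)|<\epsilon .
$$

Appendix A.1 contains the whole proof. The hypothesis on $\sigma$ admits GELU, ReLU, and all the continuous bounded non-constant activations of Hornik (1991).

**Remark 1.** The conclusion of Theorem 1 implies that networks are dense. Given $g\in C(\mathbb I^{d-1})$, take $f(x,y)=\operatorname{softplus}(g(x))$. Every model has $\hat f(x,0)=\operatorname{softplus}(N(x))$ for some network $N$. The inverse of softplus is Lipschitz on $[\frac12\min f,\infty)$, so $\hat f\to f$ uniformly forces $N\to g$ uniformly. In particular, the theorem fails for polynomial $\sigma$, since networks of depth $L$ are then polynomials of bounded degree.

**Corollary 1.** *If also $\int_0^1f(x,y)\,dy=1$ for all $x$, then $f$ is a uniform limit of normalized models $\hat f(x,y)/\int_0^1\hat f(x,y')\,dy'$.*

The estimate is given in Appendix A.2.

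## 3 RELATED WORK

Diamant et al. (2023) introduced the model and stated the theorem and its corollary. They choose spline parameters for each $x$ using Powell (1981), argue that the spline is stable under changes in its positions and heights, and approximate the parameter map using Hornik (1991). The last step requires that map to be continuous, which their argument does not establish. With frozen knots, the targets are explicit continuous functions of $x$.

Cybenko (1989) and Hornik (1991) prove density of networks by duality and Fourier analysis. Hornik et al. (1989) use the Stone–Weierstrass theorem for monotone sigmoids. Monico (2024) gives an elementary argument for three hidden layers and a bounded increasing activation. Chong (2020) treats all continuous non-polynomial activations by a longer algebraic method that also addresses the width.

The closest work to ours is Leshno et al. (1993), with the streamlined account in Pinkus (1999, Section 3). The density statement that we reprove in Step 2 is theirs. So are two ideas that we reuse: integrals over the bias are limits of networks, and derivatives in the weights produce monomials. For smooth activations, see also Mhaskar (1996) and Park and Wojtowytsch (2022).

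To reach degree $k$ with a merely continuous activation, that route convolves $\sigma$ with a smooth kernel and differentiates $k$ times. It must then show that this derivative is not identically zero for some kernel, which Pinkus does by shrinking the kernels and passing to a limit of polynomials of bounded degree. We instead pair each derivative with one integral over a fixed window, an unnormalized Steklov average. The result is again a continuous non-polynomial activation, so the same step repeats and no smoothing has to be undone. We have not seen this induction elsewhere.

The fact in Step 1 is classical. It belongs to the theory of differences of Fréchet (1909) and de Bruijn (1951), where reduction to a periodic function is a standard device. The bound in Step 3 is the usual Lebesgue-constant estimate (Powell, 1981). Fixed spline bases with neural coefficients appear in Xu and Reich (2023). Lui et al. (2026) also separate exact interpolation from neural prediction of the parameters, in the setting of rational quadratic splines.

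## 4 EXAMPLE: THE GELU ENCODER

For the activation that SPICE implements, Steps 1 and 2 can be replaced by one limit. Let $\sigma(u)=u\Phi(u)$, where $\Phi$ is the standard normal distribution function. L'Hôpital's rule gives the Mills-ratio asymptotic $\sigma(u)\sim-(2\pi)^{-1/2}e^{-u^2/2}$ as $u\to-\infty$. Hence, uniformly for $u$ in bounded sets,

$$
\frac{\sigma(u/T-T)}{\sigma(-T)}=(1+o(1))\,e^{\,u-u^2/(2T^2)}\longrightarrow e^u\qquad(T\to\infty).
$$

This is the scaling familiar from the theory of Gaussian extremes. Taking $u=w\cdot x$ shows that a single neuron approximates $e^{w\cdot x}$ on $\mathbb I^m$. Networks with one hidden layer therefore approximate every polynomial in $e^{x_1},\dots,e^{x_m}$. These polynomials are dense in $C(\mathbb I^m)$ by the Weierstrass theorem on $[1,e]^m$.

## 5 DISCUSSION

The proof shows that the height module alone makes SPICE universal. Learned knot positions may reduce the number of knots needed, but they do not enlarge the set of approximable functions.

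Like the original theorem, our result is qualitative. The output weights can be very large, and nothing is claimed about training. We do not treat the separate result of Diamant et al. on the shapes of prediction sets.

## 6 CONCLUSION

Universal approximation for SPICE follows from identity (1), the Weierstrass theorem, and interpolation on a fixed grid. Among continuous activations, it holds exactly for those that are not polynomials.

## References

Bernstein, S. (1912). Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13.

Chong, K. F. E. (2020). A closer look at the approximation capabilities of neural networks. *ICLR*. arXiv:2002.06505.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2:303–314.

de Bruijn, N. G. (1951). Functions whose differences belong to a given class. *Nieuw Archief voor Wiskunde*, 23:194–218.

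Diamant, N., Hajiramezanali, E., Biancalani, T., and Scalia, G. (2023). Conformalized deep splines for optimal and efficient prediction sets. arXiv:2311.00774.

Fréchet, M. (1909). Une définition fonctionnelle des polynômes. *Nouvelles Annales de Mathématiques*, 9:145–162.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257.

Hornik, K., Stinchcombe, M., and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, 2:359–366.

Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867.

Lui, L. M., Xu, Z., and Zhang, D. (2026). Diffeomorphic neural maps with rational quadratic spline couplings. arXiv:2612.24616.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177.

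Monico, C. (2024). An elementary proof of a universal approximation theorem. arXiv:2406.10002.

Park, J. and Wojtowytsch, S. (2022). Qualitative neural network approximation over R and C: Elementary proofs for analytic and polynomial activation. arXiv:2203.13410.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195.

Powell, M. J. D. (1981). *Approximation Theory and Methods*. Cambridge University Press.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Xu, S. G. and Reich, B. J. (2023). Bayesian nonparametric quantile process regression and estimation of marginal quantile effects. *Biometrics*, 79.

---

# Supplementary Materials

## A PROOFS

### A.1 Proof of the Approximation Theorem

**Theorem 1 (restated).** *For $d>1$, $n,L\ge1$ and continuous non-polynomial $\sigma$, every continuous $f\colon\mathbb I^{d-1}\times\mathbb I\to[0,\infty)$ is a uniform limit of unnormalized SPICE models of degree $n$, depth $L$ and activation $\sigma$.*

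*Proof.* Put $m=d-1$. Let $V\subseteq C(\mathbb I^m)$ be the closed linear span of the functions $\sigma(w\cdot x+b)$, where $w\in\mathbb R^m$ and $b\in\mathbb R$.

**Step 1: Differences.** *If $\varphi$ is continuous and not a polynomial, then the same is true of $\Delta_a\varphi$ for some $a>0$.*

Suppose that every $\Delta_a\varphi$ is a polynomial. Since $\Delta_1u^{k+1}$ has degree exactly $k$, there is a polynomial $q$ with $\Delta_1q=\Delta_1\varphi$. Then $r=\varphi-q$ is continuous and $1$-periodic, hence bounded. Each $\Delta_ar$ is thus a bounded polynomial, that is, a constant $c_a$. As $r(ka)=r(0)+kc_a$ is bounded in $k$, we have $c_a=0$ for every $a>0$. So $r$ is constant and $\varphi$ is a polynomial, a contradiction.

**Step 2: Monomials.** *For every monomial $p$ there is a continuous non-polynomial $\varphi$ such that*

$$
p(x)\,\varphi(w\cdot x+b)\in V\quad\text{for all }w,b. \tag{2}
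$$

For $p=1$, take $\varphi=\sigma$. Assume (2) for the pair $(p,\varphi)$, and choose $a$ by Step 1. For all $w$ and $b$, the function

$$
G_{w,b}(x)=p(x)\int_0^a\varphi(w\cdot x+b+s)\,ds
$$

lies in $V$, because its Riemann sums lie in $V$ and converge uniformly in $x$ by uniform continuity. The derivative of $u\mapsto\int_0^a\varphi(u+s)\,ds$ is $\Delta_a\varphi$. So, with $e_j$ the $j$-th unit vector and $h\neq0$, the space $V$ contains

$$
\frac{G_{w+he_j,\,b}(x)-G_{w,b}(x)}{h}=x_j\,p(x)\int_0^1\Delta_a\varphi(w\cdot x+b+shx_j)\,ds .
$$

As $h\to0$, the right side tends to $x_jp(x)\,\Delta_a\varphi(w\cdot x+b)$ uniformly in $x$, again by uniform continuity. Thus (2) holds for the pair $(x_jp,\Delta_a\varphi)$, which completes the induction.

Now take $w=0$ in (2), and any $b$ with $\varphi(b)\ne0$. This shows that every monomial lies in $V$. By the Weierstrass theorem, $V=C(\mathbb I^m)$, so networks of depth one are dense.

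**Greater depth.** If networks of depth $L$ are dense, choose such networks $N_k\to w\cdot x+b$ uniformly. The networks $\sigma(N_k)$ have depth $L+1$ and tend uniformly to $\sigma(w\cdot x+b)$. Taking linear combinations shows that networks of depth $L+1$ are dense as well.

**Step 3: The spline.** Let $\ell_0,\dots,\ell_n$ be the Lagrange basis polynomials for the points $0,\frac1n,\dots,1$, so that $\sum_j\ell_j=1$. Given $\epsilon>0$, set

$$
\Lambda=\max_{s\in\mathbb I}\sum_{j=0}^n|\ell_j(s)|,\qquad \eta=\frac{\epsilon}{4\Lambda}.
$$

By uniform continuity, choose $K\ge2$ such that $|f(x,y)-f(x,y')|\le\eta$ for all $x$ whenever $|y-y'|\le2/K$. Set the weights and biases of the position module to zero. The nodes then do not depend on $x$, and every cell has length $1/(K-1)\le2/K$.

The link $\rho_\tau$ at a node $\tau$ is softplus or the identity. In both cases it is $1$-Lipschitz, and its inverse is defined and continuous on $(0,\infty)$. By density, there is a network $N_\tau$ of depth $L$ within $\eta$ of the continuous function $x\mapsto\rho_\tau^{-1}(f(x,\tau)+\eta)$. Let these finitely many networks share one encoder. The resulting heights $H_\tau=\rho_\tau(N_\tau)$ satisfy $|H_\tau(x)-f(x,\tau)|\le2\eta$.

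Fix $(x,y)$ and write $y=t_i+s(t_{i+1}-t_i)$ with $s\in\mathbb I$. Let $\tau_0,\dots,\tau_n$ be the nodes of this cell. Each $H_{\tau_j}(x)$ is within $3\eta$ of $f(x,y)$. Since $f\ge0$, truncation at zero cannot increase the error. Therefore

$$
|\hat f(x,y)-f(x,y)|\le\Big|\sum_{j=0}^n\ell_j(s)\big(H_{\tau_j}(x)-f(x,y)\big)\Big|\le3\Lambda\eta=\tfrac34\epsilon .\qquad\blacksquare
$$

### A.2 Proof of the Normalized Version

Take $\hat f$ within $\delta<1$ of $f$, and put $Z(x)=\int_0^1\hat f(x,y)\,dy$. Then $|Z-1|\le\delta$, so

$$
\Big|\frac{\hat f}{Z}-f\Big|\le\frac{|\hat f-f|+f\,|1-Z|}{Z}\le\frac{\delta\,(1+\max f)}{1-\delta}.
$$

The right side tends to zero with $\delta$. $\blacksquare$

## B KNOTS WITH A MINIMUM GAP

The implementation of Diamant et al. enforces a minimum gap $\gamma$, where $0<\gamma\le1/K$. It replaces each softmax output $v_i$ by $\gamma+(1-\gamma K)v_i$ and adds $\gamma$ to the last knot.

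With a zero position module, $v_i=1/(K-1)$. Every gap except the last then equals $(1-\gamma)/(K-1)$, and the last equals

$$
\frac{1-\gamma}{K-1}+\gamma=\frac{1+\gamma(K-2)}{K-1}\le\frac2K .
$$

Step 3 uses only that the knots do not depend on $x$ and that the gaps are at most $2/K$, so it applies to this parameterization unchanged.
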